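\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem*{theoA}{Theorem A}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Slow Control without Fej\'er Monotonicity: Exact Selection by Superiorized Stabilized Incremental Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Helou, Zibetti and Miqueles proved that their superiorized algorithm \textsc{ssaem} converges in objective value, provided that its iterates are bounded. We remove this proviso whenever the solution set is nonempty and bounded. We then show that a proximal superiorization step, with relative weight decreasing to zero, drives the iterates to the optimal images of least total variation, as soon as its stepsizes are non-summable and dominate the errors of the basic method. Examples show that non-summability, domination and monotonicity are all needed. The proof also gives hierarchical minimization by forward--backward steps in arbitrarily varying bounded metrics.
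\end{abstract}

\section{Introduction}

When tomographic data are scarce, many images explain them equally well. A reconstruction method should then not only maximize the likelihood, but also choose a good image among the maximizers.

The first task is carried out by diagonally scaled methods such as \textsc{em}~\cite{sv}, its relaxed incremental relative \textsc{ramla}~\cite{bd}, the string-averaged \textsc{saem}~\cite{saem}, and the stabilized \textsc{ssaem} of Helou, Zibetti and Miqueles~\cite{hzm}. Superiorization addresses the second task by perturbing the iterates so as to lower a secondary criterion. The main theorem of~\cite{hzm} says that perturbations which are small relative to the stepsize preserve convergence of the objective values of \textsc{ssaem}, if the iterates are known to be bounded. Choosing among several optima is the stated motivation for that theorem, but it gives no information on the choice.

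In the present paper we strengthen the theorem in both respects (Theorem~\ref{th:main}). Boundedness becomes a conclusion. Moreover, for a class of superiorization sequences that we call matched, the secondary criterion converges to its exact minimum over the optimal images. The objective remains an arbitrary convex and continuously differentiable function.

\subsection{Statistical Reconstruction Models}

Throughout, $f:\R^n\to\R$ is convex and continuously differentiable, $f^*$ is its infimum over $\R^n_+$, and $X^*$ is the set where this infimum is attained. The secondary criterion $r:\R^n\to\R$ is convex and $L_r$-Lipschitz; total variation is the main example. We wish to solve
\begin{equation}\label{eq:bilevel}
 r^*:=\inf\{r(x):x\in X^*\}.
\end{equation}

Let $R\ge0$ be the system matrix. In transmission tomography without dark counts, $f$ is the sum of the terms $f_i(x)=\beta_ie^{-(Rx)_i}+\alpha_i(Rx)_i$. In emission tomography the terms are $(Rx)_i-b_i\log(Rx)_i$. Replacing the logarithm by its tangent line below a small enough threshold makes them finite and leaves $X^*$ unchanged (compare~\cite{af}). In both models, $X^*$ is nonempty and bounded if every pixel is crossed by a ray with a positive count.

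\subsection{Selection by Slow Control}

Much of the theory of superiorization concerns summable perturbations. Jin, Censor and Jiang~\cite{jcj} prove resilience of projected scaled gradient methods to these, for strongly convex $f$. Barshad and Censor~\cite{bc} give sufficient conditions for a superiorized string-averaging method to do at least as well as the unperturbed one.

Exact solutions of~\eqref{eq:bilevel} come from another line of work, in which a step of size $\lambda_k$ is applied to $f+\eta_kr$ under the \emph{slow control} condition $\eta_k\to0$, $\sum\lambda_k\eta_k=\infty$. Cabot~\cite{cab} treated proximal steps; Solodov~\cite{sol}, projected gradient steps; Helou and Sim\~oes~\cite{hs}, $\epsilon$-subgradient and incremental steps; and Latafat, Themelis, Villa and Patrinos~\cite{ltvp}, proximal gradient steps. These proofs follow the Euclidean distance to a solution. Such Fej\'er-type arguments extend to a fixed Bregman distance~\cite{ay}, and to metrics that are monotone up to summable factors~\cite{cv}.

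The scaling of \textsc{ssaem} has neither structure. It switches with the signs of the gradient, possibly forever, and it degenerates at the boundary of the orthant. We therefore replace Fej\'er monotonicity by an inequality for increasing sequences of convex functions. To our knowledge, the resulting slow control theorem is new even for exact steps in uniformly positive definite variable metrics (Corollary~\ref{co:metric}).

\section{Algorithm Description}

Fix $\tau>0$, a vector $p$ with positive entries, and stepsizes satisfying
\begin{equation}\label{eq:steps}
 \lambda_k>0,\qquad \lambda_k\to0,\qquad \sum_k\lambda_k=\infty .
\end{equation}
The iteration analyzed in~\cite{hzm} is
\begin{equation}\label{eq:alg}
 x^{k+1/2}=x^k-\lambda_kD^kg^k,\qquad x^{k+1}=x^{k+1/2}+s^k,\qquad g^k=\nabla f(x^k)+\epsilon^k,
\end{equation}
where $\{s^k\}$ is the superiorization sequence and $D^k$ is diagonal, with
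\[
 D^k_{jj}=\begin{cases}x^k_j/p_j&\text{if }g^k_j>0,\\ \max\{x^k_j,\tau\}/p_j&\text{otherwise.}\end{cases}
\]

\begin{theoA}[{\cite[Theorem 1]{hzm}}]
Under \eqref{eq:steps} and \eqref{eq:alg}, if $\epsilon^k\to0$, $\|s^k\|/\lambda_k\to0$, and $\{x^k\}$ is bounded and nonnegative, then $f(x^k)\to f^*$.
\end{theoA}

\subsection{Stabilized String-Averaging}

The concrete method \textsc{ssaem} partitions finitely many functions $f_i$ into strings $S_l$, with weights $w_l\ge0$ of sum one, and its objective is $f=\sum_lw_l\sum_{i\in S_l}f_i$. Let $\overline D(y)$ be the diagonal matrix with entries $\max\{y_j,\tau\}/p_j$. Each string starts at $y=x^k$ and performs
\[
 y\leftarrow y-\lambda_k\overline D(y)\nabla f_i(y)
\]
once for each of its indices, in any order. If $\tilde x^k$ is the weighted average of the end points, the method is~\eqref{eq:alg} with $g^k=\overline D(x^k)^{-1}(x^k-\tilde x^k)/\lambda_k$.

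The last claim below is essentially \cite[Corollary 1]{hzm}. The other claims are needed before the iterates are known to be bounded. The hypothesis holds for both models of Section~1.1.

\begin{prop}\label{pr:ssaem}
Let each $f_i$ be convex and differentiable on $\R^n$, with gradient bounded and locally Lipschitz on $[-1,\infty)^n$, and let $\{x^k\}\subset\R^n_+$. Then $\{g^k\}$ is bounded and, for large $k$, we have $x^{k+1/2}\ge0$ and
\[
 \ip{g^k}{x^k}\ge f(x^k)-f(0)-O(\lambda_k)(1+\|x^k\|).
\]
If $\{x^k\}$ is bounded, then $\epsilon^k=O(\lambda_k)$.
\end{prop}

\begin{proof}
For small $\lambda_k$, induction along a string shows that its points satisfy $|y_j-x_j^k|\le C\lambda_k\max\{x^k_j,\tau\}$, and hence $y_j\ge-1$, with $C$ independent of $x^k$. Thus $\overline D(x^k)^{-1}\overline D(y)=I+O(\lambda_k)$. Writing $y^i$ for the point at which $f_i$ is processed, we get
\[
 g^k=\sum_lw_l\sum_{i\in S_l}\nabla f_i(y^i)+O(\lambda_k).
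\]
This proves the last claim and the boundedness of $\{g^k\}$. In particular $\lambda_kg^k_j\le p_j$ for large $k$, which gives $x^{k+1/2}\ge0$. Finally, $\ip{\nabla f_i(y^i)}{y^i}\ge f_i(y^i)-f_i(0)$ by convexity. As the gradients are bounded,
\[
 \ip{\nabla f_i(y^i)}{x^k}\ge f_i(x^k)-f_i(0)-O(\|y^i-x^k\|),
\]
and summation gives the inequality.
\end{proof}

\subsection{Matched Superiorization Sequences}

Theorem A allows $s^k=0$, so a statement about $r$ requires some structure of $\{s^k\}$. Let $v^+$ and $v^-$ denote positive and negative parts. For $x\ge0$ and $x+v\ge0$ put
\[
 |v|_x^2:=\sum_jp_j\left(\frac{(v_j^+)^2}{\max\{x_j,\tau\}}+\frac{(v_j^-)^2}{x_j}\right),\qquad\text{with } 0/0:=0,
\]
and let
\[
 q_k(y):=\lambda_k\ip{g^k}{y-x^k}+\tfrac12|y-x^k|_{x^k}^2 .
\]
Coordinatewise minimization shows that $x^{k+1/2}$, when nonnegative, is the minimizer of $q_k$ over $\R^n_+$.

Given weights $\eta_k\ge0$, define the superiorization stepsizes $\gamma_k:=\lambda_k\eta_k$. We call $\{s^k\}$ \emph{matched} if all $x^k$ are nonnegative and
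\begin{equation}\label{eq:matched}
 q_k(x^{k+1})+\gamma_kr(x^{k+1})\le\min_{y\ge0}\{q_k(y)+\gamma_kr(y)\}+\gamma_k^2\mu_k,\qquad 0\le\mu_k\to0 .
\end{equation}
This is a strongly convex denoising problem that makes no further use of the data. If all pixels exceed $\tau$, it is the weighted proximal step at $x^{k+1/2}$ used in the \textsc{em-tv} method of Sawatzky et al.~\cite{emtv}. If $r=\ip c\cdot$ and $\mu_k=0$, then $x^{k+1}$ is the basic step computed from $g^k+\eta_kc$ in place of $g^k$, provided that this step is nonnegative.

\begin{prop}\label{pr:size}
For a matched sequence there is $C$ such that $\|s^k\|\le C\gamma_k(1+\|x^k\|)$ whenever $x^{k+1/2}\ge0$.
\end{prop}

\begin{proof}
The function $q_k$ is strongly convex on $\R^n_+$ with modulus $1/m_k$, where $m_k=\max_j\max\{x^k_j,\tau\}/p_j$. Taking its minimizer $x^{k+1/2}$ for $y$ in~\eqref{eq:matched} gives $\|s^k\|^2/(2m_k)\le\gamma_kL_r\|s^k\|+\gamma_k^2\mu_k$. Hence $\|s^k\|\le\gamma_k(2m_kL_r+\sqrt{2m_k\mu_k})$.
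\end{proof}

Our condition on the weights is monotone slow control:
\begin{equation}\label{eq:slow}
 \eta_{k+1}\le\eta_k,\qquad\eta_k\to0,\qquad\sum_k\gamma_k=\infty .
\end{equation}
It forces $\eta_k>0$. It does not restrict how abruptly $\eta_k$ may drop.

\section{Theoretical Convergence Analysis}

\subsection{Boundedness}

The weighted total $\ip px$, familiar as the quantity conserved by \textsc{em}, decreases far from the origin. Since it is linear, no smoothness estimate is needed.

\begin{prop}\label{pr:bounded}
Let $X^*$ be nonempty and bounded, and let $\{x^k\}\subset\R^n_+$ satisfy \eqref{eq:steps} and~\eqref{eq:alg} with $\|s^k\|=o(\lambda_k)(1+\|x^k\|)$. Suppose that $\epsilon^k\to0$, or that $g^k$ comes from \textsc{ssaem} as in Proposition~\ref{pr:ssaem}. Then $\{x^k\}$ is bounded.
\end{prop}

\begin{proof}
We can write $p_jD^k_{jj}=x^k_j-v^k_j$ with $v^k\in[-\tau,0]^n$. Therefore $V_k:=\ip p{x^k}$ satisfies
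\[
 V_{k+1}=V_k-\lambda_k\ip{g^k}{x^k-v^k}+\ip p{s^k}.
\]
Under either hypothesis,
\[
 \ip{g^k}{x^k-v^k}\ge f(x^k)-O(1)-o(1)\|x^k\|.
\]
In the first case this follows from $\ip{\nabla f(x^k)}{x^k-v^k}\ge f(x^k)-f(v^k)$, and in the second from Proposition~\ref{pr:ssaem}. By convexity and the assumption on $X^*$, there are $c,C>0$ with $f(x)\ge2c\ip px-C$ on $\R^n_+$. Also $\|x^k\|=O(V_k)$. So there is $C'$ such that $V_{k+1}\le(1-c\lambda_k)V_k+C'\lambda_k\le\max\{V_k,C'/c\}$ for large $k$.
\end{proof}

\subsection{Increasing Sequences of Convex Functions}

Suppose that a convex function grows while a point moves, and that we add up the growth seen at the moving point. The next result bounds this sum by an arbitrarily small fraction of the distance traveled, plus a multiple of the overall growth. Its closest precedents are the length estimates for self-contracted curves~\cite{mp,dddl,st}. From them we borrow the ideas of a monotone integral quantity, such as the mean width, and of reducing the dimension.

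\begin{prop}\label{pr:growth}
For every integer $d\ge0$ and every $\varepsilon>0$ there is $C(d,\varepsilon)\ge1$ with the following property. If $E_0\le E_1\le\dots\le E_N$ are convex and $1$-Lipschitz on $\R^d$, and $\xi_1,\dots,\xi_N$ lie in a compact convex set $Q$, then
\[
 \sum_{k=1}^N(E_k-E_{k-1})(\xi_k)\le\varepsilon\sum_{k=2}^N\|\xi_k-\xi_{k-1}\|+C(d,\varepsilon)\max_Q(E_N-E_0).
\]
\end{prop}

\begin{proof}
For $d=0$ the sum telescopes. We proceed by induction, with $C':=C(d-1,\varepsilon/4)$ and $\rho:=\varepsilon/(8C')$. Choose $u_k\in\partial E_k(\xi_k)$, so that $\|u_k\|\le1$. For an interval of indices $I=\{i,\dots,j\}$, let $\Gamma(I)$ be the corresponding part of the left-hand side. Let $L(I)$ be the length of the polygon $\xi_i,\dots,\xi_j$, let $Q_I$ be its convex hull, and put $m(I):=\max_{Q_I}(E_j-E_{i-1})$. Call $I$ \emph{thin} if there are a unit vector $e$ and a number $\alpha$ with $|\ip{u_k}e-\alpha|\le\rho$ for all $k\in I$.

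\emph{Thin intervals.} Let $P$ be the orthogonal projection onto $e^\perp$. For $k\in I$, put $\zeta_k=\xi_k$ and let $\ell_k$ be the length of $\xi_i,\dots,\xi_k$. Put also $\zeta_{i-1}=\xi_i$ and $\ell_{i-1}=0$. For $w\in e^\perp$ and $i-1\le k\le j$ define
\[
 \tilde E_k(w):=\min_{y\in Q_I}\bigl\{E_k(y)-\alpha\ip ey+\|w-Py\|+\rho|\ip e{y-\zeta_k}|\bigr\}+\rho\ell_k .
\]
These functions are convex and $1$-Lipschitz. They are nondecreasing in $k$, because $|\ip e{y-\zeta_k}|+\ell_k$ is, and $\tilde E_j-\tilde E_{i-1}\le m(I)+2\rho L(I)$. For $k\in I$ we have
\begin{align*}
 \tilde E_k(P\xi_k)&\ge E_k(\xi_k)-\alpha\ip e{\xi_k}+\rho\ell_k,\\
 \tilde E_{k-1}(P\xi_k)&\le E_{k-1}(\xi_k)-\alpha\ip e{\xi_k}+\rho\ell_k .
\end{align*}
The first line follows from the subgradient inequality for $u_k$, together with $\|Pu_k\|\le1$ and thinness. The second follows by taking $y=\xi_k$. The induction hypothesis, applied to the points $P\xi_k$, now gives
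\[
 \Gamma(I)\le\tfrac\varepsilon4L(I)+C'\bigl(m(I)+2\rho L(I)\bigr)=\tfrac\varepsilon2L(I)+C'm(I).
\]

\emph{Partition.} Split $\{1,\dots,N\}$ from left to right, closing each interval as soon as it is no longer thin. Only the last interval can be thin. Any other interval becomes thin when its last index is removed, and the term with that index is at most $m(I)$. Hence all intervals of the partition satisfy
\begin{equation}\label{eq:interval}
 \Gamma(I)\le\tfrac\varepsilon2L(I)+(C'+1)m(I).
\end{equation}

\emph{Intervals that are not thin.} In such an interval we can successively choose $d+1$ of the vectors $u_k$, each at distance more than $\rho$ from the affine hull of the previous ones. So $W:=\operatorname{conv}\{u_k:k\in I\}$ has volume at least $\rho^d/d!$. The conjugates $E_k^*(v):=\max_{y\in Q}\{\ip vy-E_k(y)\}$ are nonincreasing in $k$. Put
\[
 V(I):=\int_{\|v\|\le1}(E_{i-1}^*-E_j^*)(v)\,dv\ge0 .
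\]
Let $\bar\xi\in Q_I$ attain $m(I)$, and take $\bar u\in\partial E_j(\bar\xi)$. The concave function
\[
 \chi(v):=\ip v{\bar\xi}-E_{i-1}(\bar\xi)-E_j^*(v)
\]
is at most $E_{i-1}^*-E_j^*$, and $\chi(\bar u)=m(I)$. For $k\in I$, the inequalities $E_{i-1}\le E_k$ and $E_j^*\le E_k^*$ give
\[
 \chi(u_k)\ge\ip{u_k}{\bar\xi-\xi_k}-E_k(\bar\xi)+E_k(\xi_k)\ge-2L(I).
\]
Let $\sigma:=\min\{1/2,\varepsilon/(8C'+8)\}$. By concavity, $\chi\ge m(I)/2-2\sigma L(I)$ on $(1-\sigma)\bar u+\sigma W$, which lies in the unit ball. Integrating over this set,
\[
 m(I)\le4\sigma L(I)+2\,d!\,(\sigma\rho)^{-d}V(I).
\]

The integrals $V(I)$ telescope, and their sum is at most $2^d\max_Q(E_N-E_0)$. A final thin interval has $m(I)\le\max_Q(E_N-E_0)$. Summing~\eqref{eq:interval} proves the claim with $C(d,\varepsilon)=(C'+1)\bigl(1+2^{d+1}d!\,(\sigma\rho)^{-d}\bigr)$.
\end{proof}

\subsection{A General Selection Principle}

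Let $B\subset\R^n$ be compact and convex, and let $\psi:B\to\R^d$ be continuous with convex components. We measure steps by the possibly asymmetric distance
\[
 \Delta(x,y):=\|(\psi(y)-\psi(x))^+\|_1,
\]
which is convex in $y$. Assume that $\|x-y\|\le c\,\Delta(x,y)$ on $B$ for some constant $c$. Write $H_t:=tf+r$ and $T_k:=1/\eta_k$.

We would like to use $H_{T_k}(x^k)$ as a Lyapunov function, but it jumps upwards whenever $T_k$ increases. The key idea is to use a parameter $t_k\le T_k$ that lags behind just enough to keep these jumps comparable to the steps. Proposition~\ref{pr:growth} then shows that the jumps cannot cancel the descent. As in~\cite{cab,sol,hs}, we separate the indices according to the value of $r$.

\begin{prop}\label{pr:select}
Let $\{\lambda_k\}$ be positive and bounded, let \eqref{eq:slow} hold, and let $\{x^k\}\subset B$. Suppose there are $0<a\le b$ and $0\le e_k\to0$ such that, for all large $k$ and all $y\in B$,
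\begin{equation}\label{eq:key}
 H_{T_k}(x^{k+1})+\frac a{\gamma_k}\Delta(x^k,x^{k+1})^2\le H_{T_k}(y)+\frac b{\gamma_k}\Delta(x^k,y)^2+\gamma_ke_k .
\end{equation}
Then $f(x^k)\to f(z)$ and $r(x^k)\to r(z)$, where $z$ minimizes $r$ over $\arg\min_Bf$.
\end{prop}

\begin{proof}
After adding constants, $\min_Bf=\min_Br=0$. Let $\bar\Delta>0$ be an upper bound for $\Delta$, and put $\delta_k:=\Delta(x^k,x^{k+1})$.

\emph{Step 1: the primary objective.} Let $u_k:=f(x^k)+\eta_kr(x^k)\ge0$. Fix a small $\sigma>0$, take $y=x^k+\sigma\lambda_k(z-x^k)$ in~\eqref{eq:key}, and multiply by $\eta_k$. Convexity and $\eta_{k+1}\le\eta_k$ give
\[
 u_{k+1}\le(1-\sigma\lambda_k)u_k+\sigma\lambda_k\bigl(b\bar\Delta^2\sigma+o(1)\bigr).
\]
Since \eqref{eq:slow} implies $\sum\lambda_k=\infty$, we get $\limsup u_k\le b\bar\Delta^2\sigma$. As $\sigma$ is arbitrary, $f(x^k)\to0$. By compactness, $\liminf r(x^k)\ge r(z)$.

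\emph{Step 2: steps on which $r$ is too large.} Fix $\theta\in(0,1]$, and call $k$ \emph{high} if $r(x^{k+1})\ge r(z)+\theta$. For a large high $k$, take $y=x^{k+1}+\sigma\gamma_k(z-x^{k+1})$ with $\sigma=\theta/(4b\bar\Delta^2)$. Then $H_{T_k}(y)\le H_{T_k}(x^{k+1})-\sigma\gamma_k\theta$ and $\Delta(x^k,y)\le\delta_k+\sigma\gamma_k\bar\Delta$. So~\eqref{eq:key} gives $2b\delta_k^2/\gamma_k^2\ge\sigma\theta/2-e_k$. Hence there is $\kappa>0$ such that
\begin{equation}\label{eq:speed}
 \delta_k\ge\kappa\gamma_k\quad\text{for all large high }k.
\end{equation}
Put $c_0:=\sqrt{a/(2b)}<1$, $c_1:=a\kappa/4$, $M:=2cL_r$, and
\[
 U_k:=\{y\in B:\Delta(x^k,y)\le c_0\delta_k\}.
\]
For large high $k$ and $y\in U_k$ we have
\begin{align}
 H_{T_k}(y)&\ge H_{T_k}(x^{k+1})+c_1\delta_k,\label{eq:top}\\
 H_t(y)&\ge H_t(x^{k+1})-M\delta_k\qquad(0\le t\le T_k).\label{eq:all}
\end{align}
Indeed, \eqref{eq:key} bounds $H_{T_k}(y)-H_{T_k}(x^{k+1})$ below by $a\delta_k^2/(2\gamma_k)-\gamma_ke_k$, and then~\eqref{eq:speed} gives~\eqref{eq:top}. Inequality~\eqref{eq:all} is affine in $t$. It holds at $t=T_k$ by~\eqref{eq:top}, and at $t=0$ because $\|y-x^{k+1}\|\le2c\delta_k$.

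\emph{Step 3: auxiliary functions and constants.} For $t\ge0$ and $(\zeta,h)\in\R^d\times\R$ define
\begin{equation}\label{eq:G}
 G_t(\zeta,h):=\min_{y\in B}\bigl\{\|(\psi(y)-\zeta)^+\|_1+(H_t(y)-h)^+\bigr\}.
\end{equation}
The expression in braces is jointly convex in $(y,\zeta,h)$, so $G_t$ is convex. It is also $\sqrt{d+1}$-Lipschitz and nondecreasing in $t$, and the choice $y=z$ bounds it independently of $t$. Therefore $G_t$ converges uniformly on compact sets as $t\to\infty$. Let $Q$ be a compact box containing $\psi(B)\times[0,\max_Br+3]$, with $\ell_1$-diameter $D_Q$. Then
\[
 \Omega(t):=\sup_{t'\ge t}\max_Q(G_{t'}-G_t)\to0\qquad(t\to\infty).
\]

Put $A:=M+1$ and $K:=(A+c_1)/c_0\ge1$. We make three choices, in this order.
\begin{enumerate}
\item Take $\varepsilon>0$ with $2K\varepsilon(1+A)\le c_1/2$ and $K\varepsilon D_Q\le\theta$, and let $C:=C(d+1,\varepsilon/\sqrt{d+1})$ be the constant of Proposition~\ref{pr:growth}.
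\item Take $t_*$ with $KC\,\Omega(t_*)\le\theta$.
\item Take $k_0$ such that, for $k\ge k_0$, Step~2 applies, $T_k\ge t_*$, and $t_*f(x^k)\le\theta$.
\end{enumerate}

\emph{Step 4: the lagging parameter.} Suppose that $i\ge k_0$ and that $i,\dots,j-1$ are all high. Starting from $t_i:=t_*$, define recursively
\begin{gather*}
 h_k:=H_{t_k}(x^k),\qquad \xi_k:=(\psi(x^k),h_k),\\
 t_{k+1}:=\max\{t\in[t_k,T_k]:H_t(x^{k+1})\le h_k+A\delta_k\}.
\end{gather*}
We have $t_k\le T_k$ because $\{T_k\}$ is nondecreasing. The set above contains $t_k$, by~\eqref{eq:all} with $y=x^k$. Note that $G_{t_k}(\xi_k)=0$. We claim that
\begin{equation}\label{eq:charge}
 h_{k+1}-h_k+c_1\delta_k\le K\,G_{t_{k+1}}(\xi_k)=K\,(G_{t_{k+1}}-G_{t_k})(\xi_k).
\end{equation}
The left-hand side is at most $(A+c_1)\delta_k=Kc_0\delta_k$. We examine the nonnegative expression in braces in~\eqref{eq:G}, with $t=t_{k+1}$ and $(\zeta,h)=\xi_k$, in three cases.
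\begin{enumerate}
\item If $y\notin U_k$, its first term exceeds $c_0\delta_k$.
\item If $y\in U_k$ and $t_{k+1}<T_k$, then $h_{k+1}=h_k+A\delta_k$ by maximality. By~\eqref{eq:all}, its second term is at least $\delta_k\ge c_0\delta_k$.
\item If $y\in U_k$ and $t_{k+1}=T_k$, then by~\eqref{eq:top} its second term is at least the left-hand side of~\eqref{eq:charge}.
\end{enumerate}
This proves~\eqref{eq:charge}.

\emph{Step 5: summation.} Assume for the moment that $\xi_i,\dots,\xi_{j-1}\in Q$. We have $\|(\xi_{k+1}-\xi_k)^+\|_1\le(1+A)\delta_k$. By the identity $\|v\|_1=2\|v^+\|_1-\sum_lv_l$, the polygon through these points has length at most $2(1+A)\sum_{k=i}^{j-1}\delta_k+D_Q$. Sum~\eqref{eq:charge} and apply Proposition~\ref{pr:growth} to the functions $G_{t_k}/\sqrt{d+1}$. This gives
\[
 h_j-h_i+c_1\sum_{k=i}^{j-1}\delta_k\le K\varepsilon\Bigl(2(1+A)\sum_{k=i}^{j-1}\delta_k+D_Q\Bigr)+KC\,\Omega(t_*).
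\]
Since $h_i\le r(x^i)+\theta$, the choices in Step~3 and~\eqref{eq:speed} yield
\begin{equation}\label{eq:run}
 0\le r(x^j)\le h_j\le r(x^i)+3\theta-\frac{c_1\kappa}2\sum_{k=i}^{j-1}\gamma_k .
\end{equation}
In particular $\xi_j\in Q$. As $\xi_i\in Q$, induction on $j$ removes the temporary assumption.

Because $\sum\gamma_k=\infty$, inequality~\eqref{eq:run} shows that some $k_1\ge k_0$ is not high. Given $j>k_1$, let $i\le j$ be the last index with $r(x^i)<r(z)+\theta$. Then $i>k_1$ and $i,\dots,j-1$ are high, so $r(x^j)\le r(z)+4\theta$. Since $\theta$ was arbitrary, $\limsup r(x^k)\le r(z)$.
\end{proof}

\subsection{SSAEM-SUP}

Let $\omega_\beta$ be the modulus of continuity of $\nabla f$ on $[0,\beta]^n$. We require the superiorization to dominate the errors of the basic step:
\begin{equation}\label{eq:err}
 \|\epsilon^k\|+\omega_\beta(\gamma_k)=o(\eta_k)\qquad\text{for every }\beta>0 .
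\end{equation}
If $\nabla f$ is locally Lipschitz, this says only that $\epsilon^k=o(\eta_k)$. In general it restricts the weights, and not the problem. Indeed, given any $f$, any stepsizes~\eqref{eq:steps} and any bound $\|\epsilon^k\|\le\bar\epsilon_k\to0$, both \eqref{eq:slow} and~\eqref{eq:err} hold if $\eta_k$ decreases to zero and $\eta_k^2$ is at least
\[
 \bar\epsilon_k+\Bigl(\sum_{i\le k}\lambda_i\Bigr)^{-1}+\sum_{\beta=1}^\infty2^{-\beta}\min\{1,\omega_\beta(\lambda_k)\},
\]
a quantity which tends to zero.

It remains to fit the stabilized scaling into Proposition~\ref{pr:select}. The scaling measures an increase of a pixel through $x_j$ and a decrease through $-\sqrt{x_j}$, and both of these functions are convex.

\begin{theo}\label{th:main}
Let $\{x^k\}\subset\R^n_+$ satisfy \eqref{eq:steps} and~\eqref{eq:alg} with $\epsilon^k\to0$. Assume either that $X^*$ is nonempty and bounded, or that $\{x^k\}$ is bounded.
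\begin{enumerate}
\item[(a)] If $\|s^k\|=o(\lambda_k)(1+\|x^k\|)$, then $\{x^k\}$ is bounded and $f(x^k)\to f^*$.
\item[(b)] If $\{s^k\}$ is matched, $x^{k+1/2}\ge0$ for large $k$, and \eqref{eq:slow} and~\eqref{eq:err} hold, then $\{x^k\}$ is bounded, $\|s^k\|=O(\gamma_k)=o(\lambda_k)$, and
\[
 f(x^k)\to f^*,\qquad r(x^k)\to r^* .
\]
In particular, the distance from $x^k$ to the solution set of~\eqref{eq:bilevel} tends to zero.
\end{enumerate}
\end{theo}

\begin{proof}
Part (a) follows from Proposition~\ref{pr:bounded} and Theorem A. In part (b), Proposition~\ref{pr:size} shows that (a) applies, and then that $\|s^k\|=O(\gamma_k)$.

Let $B=[0,\beta]^n$ contain the iterates, and put
\[
 \psi(x):=(x_1,\dots,x_n,-\sqrt{x_1},\dots,-\sqrt{x_n}).
\]
For $0\le y_j<x_j$ we have
\[
 \sqrt{x_j}-\sqrt{y_j}\le\frac{x_j-y_j}{\sqrt{x_j}}\le2(\sqrt{x_j}-\sqrt{y_j}).
\]
Also $\tau\le\max\{x_j,\tau\}\le\max\{\beta,\tau\}$. Hence there is $c\ge1$ such that
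\begin{equation}\label{eq:equiv}
 \|y-x\|\le c\,\Delta(x,y),\qquad c^{-1}\Delta(x,y)\le|y-x|_x\le c\,\Delta(x,y)\qquad(x,y\in B).
\end{equation}

Fix $y\in B$, and write $v=x^{k+1}-x^k$ and $w=y-x^k$. Dividing~\eqref{eq:matched} by $\gamma_k$ gives
\[
 T_k\ip{g^k}{v-w}+r(x^{k+1})+\frac{|v|_{x^k}^2}{2\gamma_k}\le r(y)+\frac{|w|_{x^k}^2}{2\gamma_k}+\gamma_k\mu_k .
\]
Convexity and the definition of $\omega_\beta$ give
\[
 f(x^{k+1})-f(y)\le\ip{g^k}{v-w}+\|\epsilon^k\|(\|v\|+\|w\|)+\omega_\beta(\|v\|)\|v\| .
\]
By subdividing segments, $\omega_\beta(t)\le(1+t/\gamma_k)\omega_\beta(\gamma_k)$. Put $\nu_k:=T_k(\|\epsilon^k\|+\omega_\beta(\gamma_k))$, which tends to zero by~\eqref{eq:err}. The last two terms above, multiplied by $T_k$, then total at most
\[
 \nu_k\Bigl(\|v\|+\|w\|+\frac{\|v\|^2}{\gamma_k}\Bigr)\le\nu_k\gamma_k+\frac{3\nu_k}{2\gamma_k}(\|v\|^2+\|w\|^2).
\]
Combining these estimates with~\eqref{eq:equiv}, we obtain~\eqref{eq:key} for large $k$, with $a=1/(4c^2)$, $b=c^2$ and $e_k=\mu_k+\nu_k$.

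By (a), the cluster points of $\{x^k\}$ lie in $X^*$, so $\arg\min_Bf=X^*\cap B$. Proposition~\ref{pr:select} now gives $r(x^k)\to\min_{X^*\cap B}r$. This holds for every large $\beta$, so the limit is $r^*$. Every cluster point of the bounded sequence $\{x^k\}$ therefore solves~\eqref{eq:bilevel}.
\end{proof}

For the incremental algorithm itself, no assumption on the iterates remains.

\begin{coro}\label{co:ssaem}
Let the $f_i$ be as in Proposition~\ref{pr:ssaem}, with $X^*$ nonempty and bounded. Assume \eqref{eq:steps}, \eqref{eq:slow} and $\lambda_k^2=o(\gamma_k)$. Then \textsc{ssaem} with a matched superiorization sequence satisfies the conclusions of Theorem~\ref{th:main}(b), from every $x^0\ge0$.
\end{coro}

\begin{proof}
Propositions~\ref{pr:ssaem}, \ref{pr:size} and~\ref{pr:bounded} show that $x^{k+1/2}\ge0$ for large $k$ and that $\{x^k\}$ is bounded. Then $\epsilon^k=O(\lambda_k)=o(\eta_k)$, and Theorem~\ref{th:main} applies.
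\end{proof}

The selection principle is not tied to diagonal scalings or to vanishing stepsizes.

\begin{coro}\label{co:metric}
Let $X\subset\R^n$ be closed and convex, with $\arg\min_Xf$ nonempty and bounded and $r$ bounded below on $X$. Let $\nabla f$ be $L$-Lipschitz. Let $A_k$ be arbitrary symmetric matrices with $mI\preceq A_k\preceq m'I$, where $m>0$. If $0<\lambda_k\le\bar\lambda<2m/L$ and \eqref{eq:slow} holds, then the iterates
\[
 x^{k+1}=\arg\min_{y\in X}\Bigl\{\ip{\nabla f(x^k)}y+\eta_kr(y)+\frac1{2\lambda_k}\|y-x^k\|_{A_k}^2\Bigr\},\qquad x^0\in X,
\]
are bounded, and all their cluster points minimize $r$ over $\arg\min_Xf$.
\end{coro}

\begin{proof}
We may assume $r\ge0$ on $X$. Put $F_k=f+\eta_kr$, $\kappa=1-\bar\lambda L/(2m)>0$ and $v=x^{k+1}-x^k$. The optimality condition, convexity and the descent lemma give, for $y\in X$,
\[
 \lambda_k\bigl(F_k(x^{k+1})-F_k(y)\bigr)\le\ip{A_kv}{y-x^k}-\kappa\|v\|_{A_k}^2\le\frac1{2\kappa}\|y-x^k\|_{A_k}^2-\frac\kappa2\|v\|_{A_k}^2 .
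\]
Taking $y=x^k$ shows that $F_k(x^k)$ is nonincreasing. So the iterates lie in the compact set $B=\{x\in X:f(x)\le F_0(x^0)\}$. For $\psi(x)=(x,-x)$ we have $\Delta(x,y)=\|y-x\|_1$, and the display implies~\eqref{eq:key}. Proposition~\ref{pr:select} completes the proof.
\end{proof}

\section{Sharpness of the Hypotheses}

In the examples below, matched steps are computed exactly.

\subsection{The Solution Set}

Part (a) of Theorem~\ref{th:main} covers every problem for which the boundedness assumed in Theorem A is automatic. If $X^*$ is empty, Theorem A shows that no sequence satisfying its other hypotheses is bounded. If $X^*$ is unbounded, it contains a ray. With $\epsilon^k=0$ the basic step fixes each point of this ray, and perturbations of length $\lambda_k/\sum_{i\le k}\lambda_i=o(\lambda_k)$ carry the iterates along it to infinity.

\subsection{The Superiorization Stepsizes}

\begin{prop}\label{pr:sharp}
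Let \eqref{eq:steps} hold, and suppose that $\sum\gamma_k<\infty$ or $\gamma_k=O(\lambda_k^2)$. Then there are $f_i$ as in Corollary~\ref{co:ssaem}, $r$, $p$ and $x^0$ for which matched \textsc{ssaem} stays away from the solution of~\eqref{eq:bilevel}.
\end{prop}

\begin{proof}
Take $n=1$, $p\ge2\sup_k\lambda_k$ and $x^0=\tau$. Let $f\ge0$ be convex, with bounded Lipschitz derivative, and vanish exactly on $(-\infty,8\tau]$. Use one string, with $f_1(x)=x$ followed by $f_2(x)=f(x)-x$. Let $r(x)=-\theta x$ with $\theta>0$, so that the solution of~\eqref{eq:bilevel} is $8\tau$.

While $x^k\le8\tau$, we have $g^k=1-\max\{y,\tau\}/\max\{x^k,\tau\}$, where $y=x^k-(\lambda_k/p)\max\{x^k,\tau\}$. Thus $0\le g^k\le\lambda_k/p$, and $g^k=\lambda_k/p$ if $x^k\ge2\tau$. The matched step uses $g^k-\theta\eta_k$, so
\[
 \max\{x^{k+1},\tau\}\le(1+\theta\gamma_k/p)\max\{x^k,\tau\}.
\]
If $\sum\gamma_k<\infty$, a small $\theta$ keeps all iterates below $4\tau$. If $\gamma_k=O(\lambda_k^2)$, choose $\theta$ with $\theta\eta_k\le\lambda_k/p$ for all $k$. Then the factor above is at most $5/4$, and $x^{k+1}\le x^k$ whenever $x^k\ge2\tau$. Again all iterates stay below $4\tau$.
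\end{proof}

Consequently, when $\eta_k$ decreases to zero and $\lambda_k^2=o(\gamma_k)$, the condition $\sum\gamma_k=\infty$ is necessary and sufficient for selection on all problems of Corollary~\ref{co:ssaem}.

Power schedules can be classified completely. Let $\lambda_k=\lambda_0(k+1)^{-\alpha}$ and $\gamma_k=\gamma_0(k+1)^{-\alpha'}$, with $0<\alpha\le1$ and $\alpha'>\alpha$, which is the range of Theorem A. By Corollary~\ref{co:ssaem} and Proposition~\ref{pr:sharp}, selection holds on all these problems if and only if
\[
 \alpha'<2\alpha\qquad\text{and}\qquad\alpha'\le1 .
\]
The exponents $0.25$ and $0.35$ used in the synchrotron experiments of~\cite{hzm} lie in this region.

\subsection{Monotonicity of the Weights}

The Euclidean theory of~\cite{hs} does not need monotone weights. With the stabilized scaling, monotonicity cannot be omitted, even for exact gradients.

Take $n=2$, $p=(1,1)$, $\tau=2$, $\epsilon^k=0$, $x^0=(1,1)$ and
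\[
 f(x)=\tfrac12(x_1+x_2-2)^2,\qquad r(x)=2x_1+x_2 .
\]
The solution of~\eqref{eq:bilevel} is $(0,2)$. Write $u=2-x_1-x_2$ and $w=x_1-x_2$. Run cycles $m=16,17,\dots$ with stepsize $\lambda=m^{-1/2}$. In each cycle use $\eta=0$ until $u\le\lambda/2$, and then take one step with $\eta=\lambda$.

A step with $\eta=0$ adds $2\lambda u$ to both coordinates. It preserves $w$ and multiplies $u$ by $1-4\lambda\in[0,1)$, so each cycle is finite. A step with $\eta=\lambda$ multiplies the coordinates by $1-\lambda(2\lambda-u)$ and $1-\lambda(\lambda-u)$, which lie in $(0,1)$. Thus $x_1,x_2>0$ and $u\ge0$ throughout, and so $w>-2$. The latter step changes $w$ by
\[
 \lambda\bigl(x_2(\lambda-u)-x_1(2\lambda-u)\bigr)\ge\lambda^2(x_2/2-2x_1).
\]
If the iterates converged to $(0,2)$, then $w$ would be eventually nondecreasing and would tend to $-2$, which is impossible. Yet $\eta_k\to0$ and $\sum\gamma_k=\sum1/m=\infty$.

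\section{Conclusions}

The convergence theorem for superiorized \textsc{ssaem} needs no boundedness assumption on the iterates when the solution set is nonempty and bounded. With a matched superiorization sequence, the method minimizes the secondary criterion exactly, under the slow control condition known from Euclidean methods.

The selection statement concerns matched sequences; we make no such claim for the three unscaled procedures tested in~\cite{hzm}. It is also asymptotic: the constant in Proposition~\ref{pr:growth} grows quickly with the dimension, and we give no convergence rate.

\end{document}
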